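# The Time Cost of Randomness in Globally Controlled Analog Quantum Simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. showed that a globally driven Ising chain is universal once reflection symmetry is broken, and reported numerically that random global pulses anti-concentrate in time $\log N$. How fast can global control produce randomness? Here we show that the answer depends on whether the observer is computationally bounded. With a fixed number of bounded nearest-neighbor controls, a state $k$-design on $N$ qubits ($k\le 2^{N/2000}$) needs time $(kN)^{1-o(1)}$, at any pulse bandwidth. A dual-species chain of even length with tunable nearest-neighbor Ising coupling attains $(kN)^{1+o(1)}$. For the random pulses of Hu et al., the averaged collision probability needs time $\Omega(N/\log N)$ to approach its Haar value, so the reported scaling cannot persist. In contrast, assuming subexponentially quantum-secure pseudorandom functions of logarithmic depth, the Ising chain generates pseudorandom unitaries in time $\mathrm{polylog}\,N$. They use no ancillas and are secure against adaptive forward queries. Under the same assumption, rings of even length carry translation-invariant pseudorandom unitaries of polylogarithmic depth and period two. This answers a question of Schuster, Kufel, Yao and Huang in the case of no on-site symmetry.

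## I. Introduction

A globally controlled simulator steers $N$ qubits with a number of fields that does not grow with $N$. Hu et al. [1] showed that uniform $X$, $Z$ and $ZZ$ controls on an open chain become universal when any control breaking reflection symmetry is added. They also proposed such systems as fast sources of randomness. In simulations of dual-species atom chains under temporally random pulses, they found that the averaged collision probability approaches its Haar value at a time $T^*\propto\log N$, as it does in random circuits [2]. They left the formation of designs for future study.

Universality does not determine these times. Explicit schemes simulate circuits under global control [3–6], but with an overhead polynomial in $N$. Random global pulses converge to the Haar measure in considerable generality [7], but that result leaves the physical time open.

With local addressing much more is known. Designs and pseudorandom unitaries (PRUs) [8] form in one dimension in polylogarithmic depth [9]. Schuster, Kufel, Yao and Huang [10] extended this to circuits that repeat with a period $2\xi$, where security requires $\xi=\omega(\log N)$, and they asked whether a constant period is possible. A dual-species chain has period two, and its bulk cannot even tell left from right, so neither construction applies to it.

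In this work we determine the cost of both kinds of randomness on the dual-species Ising chain:

$$
\boxed{\;k\text{-designs: } T=(kN)^{1\pm o(1)},\qquad\quad \text{PRUs: } \omega(\log N)\le T\le \mathrm{polylog}\,N\;}
$$

The first statement holds for $k\le2^{N/2000}$. Only the upper bound for PRUs needs a cryptographic assumption. We also show that the anti-concentration time of [1] is $\Omega(N/\log N)$. Thus the loss of local addressing makes statistical randomness exponentially slower, while computational randomness remains polylogarithmic.

## II. Statistical randomness under global controls

### A. Minimal time for a design

Let $N$ be even and $D=2^N$. Call the odd sites of an open chain species $A$ and the even sites species $B$. The *dual-species Ising chain* is

$$
H(t)=u_X(t)\sum_jX_j+u_Z(t)\sum_jZ_j+u_{ZZ}(t)\sum_jZ_jZ_{j+1}+u_A(t)\sum_{j\in A}X_j,\tag{1}
$$

with all pulses bounded by $1$ in absolute value. This is the system of Theorem 1 of [1], with the alternating field as its symmetry-breaking control.

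An ensemble of states is an *$\varepsilon$-approximate state $k$-design* if $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes k}$ is within trace distance $\varepsilon$ of its Haar value. A *query* to a unitary $U$ is one application of $U$. Queries may be adaptive and may act on entangled inputs. Inverse and controlled queries are not allowed.

**Theorem 1 (Design time).**

(a) *Fix $q$ and $\delta>0$. Let $H(t)=\sum_{\mu=1}^qu_\mu(t)H_\mu$, where each $H_\mu$ is a sum of one term of norm at most $1$ per site and per bond of a chain. Draw measurable pulses with $|u_\mu|\le1$ on $[0,T]$ from any distribution, and apply them to a fixed pure state. If the result is a $\frac12$-approximate state $k$-design with $1\le k\le2^{N/2}$, then $T\ge(kN)^{1-\delta}$ for all $N\ge N_0(q,\delta)$.*

(b) *Let $0<\varepsilon<1$ and $kN/\varepsilon\le2^{N/1000}$. The chain (1) has a pulse ensemble of duration $kN\,\mathrm{polylog}(kN/\varepsilon)$ that no $k$-query algorithm distinguishes from a Haar unitary with advantage greater than $\varepsilon$.*

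Part (a) applies already at $k=1$. It allows arbitrary temporal correlations and arbitrarily fast modulation.

### B. Anti-concentration under independent random pulses

The scrambling model of [1] has the form

$$
H(t)=H_{\rm diag}(t)+\frac{\Omega_A(t)}2\sum_{j\in A}X_j+\frac{\Omega_B(t)}2\sum_{j\in B}X_j,\tag{2}
$$

where $H_{\rm diag}$ is diagonal and contains the detunings and the van der Waals interaction. On each of $M$ segments of length $\Delta t$, the two Rabi frequencies are drawn independently and uniformly from $[0,\Omega_{\max}]$. The parameters of [1] satisfy $\Omega_{\max}\Delta t\le1$. The initial state is $|0\rangle^{\otimes N}$. The time $T^*$ is defined by the averaged collision probability $\mathcal Z=\mathbb E\sum_z|\langle z|\psi\rangle|^4$ coming within $5\%$ of $\mathcal Z_{\rm Haar}=2/(D+1)$.

**Proposition 1.** *In the model (2), with any diagonal $H_{\rm diag}(t)$ and $\Omega_{\max}\Delta t\le1$,*

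$$
\mathcal Z/\mathcal Z_{\rm Haar}\ \ge\ 2^{0.18N-1}/(M!)^2 .
$$

*Hence, at fixed $\Delta t$, the bound $\mathcal Z=O(\mathcal Z_{\rm Haar})$ requires time $\Omega(N/\log N)$.*

The cause is that one weak pulse sequence leaves every atom weakly excited at once, and its probability does not depend on $N$. Such sequences are too rare to appear among the 1000 samples used in [1]. The proposition rules out logarithmic scaling of the ensemble average. It does not decide how a typical pulse sequence behaves.

## III. Pseudorandom dynamics in polylogarithmic time

### A. The dual-species chain

We assume pseudorandom functions computable in logarithmic depth. The ring-LWE functions of Banerjee, Peikert and Rosen [11] are the standard candidate.

**Assumption 1.** There are $\gamma\in(0,1]$ and a keyed family of functions $\{0,1\}^\lambda\to\{0,1\}$ with two properties. A random key, together with a fan-in-two circuit of depth $O(\log\lambda)$ for its function, can be sampled in time $\mathrm{poly}(\lambda)$. For large $\lambda$, no quantum circuit of size $2^{\lambda^\gamma}$ making classical queries distinguishes the function from a uniformly random one with advantage greater than $2^{-\lambda^\gamma}$.

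**Theorem 2 (Pseudorandom unitaries from global pulses).**

(a) *Suppose Assumption 1 holds, $N$ is even and large, and $N\le s\le2^{N/2000}$. The chain (1) has an efficiently samplable ensemble of piecewise constant pulses, with duration and number of segments $\mathrm{polylog}\,s$, whose evolution no quantum circuit of size $s$ with adaptive forward queries distinguishes from a Haar unitary with advantage greater than $1/s$.*

(b) *Unconditionally, every pulse ensemble of duration $T$ for (1) is distinguished from a Haar unitary by a two-query circuit of size $O(N)$ with advantage at least $\frac12(e^{-2T}-2^{1-N/2})$.*

Taking $s=2^{\log^2N}$ gives a PRU in time $\mathrm{polylog}\,N$. By (b), time $O(\log N)$ never suffices.

### B. Translation-invariant circuits on a ring

On a ring of even length, a *uniform brickwork layer* applies a single two-qubit gate either to all bonds $(2j-1,2j)$ or to all bonds $(2j,2j+1)$. Such circuits commute with translation by two sites.

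**Theorem 3 (Period two).** *Suppose Assumption 1 holds, $N$ is even and large, and $N\le s\le2^{N/2000}$. There is an efficiently samplable ensemble of uniform brickwork circuits of depth $\mathrm{polylog}\,s$ on a ring of $N$ qubits with the following property. No quantum circuit of size $s$ with adaptive forward queries distinguishes it, with advantage greater than $1/s$, from the Haar measure on the unitaries commuting with translation by two sites.*

For trivial on-site symmetry, this lowers the period in Theorem 4 of [10] from $\omega(\log N)$ to $2$.

## IV. Discussion and Outlook

A few bounded global fields cannot supply the entropy of a design much faster than in linear time. They can supply a short key, however, and the chain can apply the keyed function at all sites in parallel. Against efficient observers this is enough.

Our constructions assume exact pulses and tunable nearest-neighbor coupling. They do not cover noise or van der Waals tails, and we have not optimized the power of the logarithm. It remains open whether every local symmetry-breaking control in [1] admits polylogarithmic PRUs, and whether a typical independent pulse sequence anti-concentrates in time $O(\log N)$.

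## V. Methods

### Proof ideas for the main theorems

A site has no address, but the bits around it can serve as one. In a random string, all windows of length $\ell\gg\log N$ are distinct. A single random function of the window therefore acts like independent randomness at every site. The proof has three parts.

1. One layer of window-dependent phases, followed by a fixed Clifford layer, makes windows distinct for every input, including periodic and entangled inputs.
2. On strings with distinct windows, two Feistel rounds act like a random permutation. A window-dependent phase acts like a fully random phase, because the string can be reassembled from its windows.
3. Any logarithmic-depth function of a window, taken up to reversal, can be compiled exactly into global pulses at a cost independent of $N$.

The architecture follows the permutation–phase–Clifford ensemble [12, 13] and its Feistel version [14]. Part 1 replaces their random Clifford unitary, which Theorem 1(a) makes too slow. The one-sided moment comparison is analogous to Patarin's technique [15], and reassembly from substrings is classical [16]. Part 3 uses Barrington's commutator method [17] in its one-qubit form [18], and Raussendorf's Clifford automaton [4]. Theorem 1(a) combines the counting argument of [19] with a Magnus expansion, which removes any dependence on bandwidth. A related count for finitely many random evolution times appears in [20].

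---

# Supplementary Material

## Appendix A: Notation and Preliminaries

Logarithms have base two. We write $\mathsf H_\alpha$ and $\mathsf S_\alpha$ for the Hadamard gate and for $\mathsf S=\mathrm{diag}(1,i)$, applied to all of species $\alpha$. Put $K(\theta)|x\rangle=e^{i\theta\sum_jx_jx_{j+1}}|x\rangle$ and $K=K(\pi)$.

**Windows.** Extend $x\in\mathbb F_2^N$ to all integer positions by

$$
x_0=x_{N+1}=0,\qquad x_{-j}=x_j,\qquad x_{j+2N+2}=x_j .
$$

The multiples of $N+1$ are *mirror points*. For even $m$, the *window* of size $m$ at $j$ is $u_j(x)=(x_{j+p})_p$, where $p$ is odd and $|p|<m$. It reads only the species that does not contain $j$, and its reversal is $u_{-j}(x)$. The *fingerprint* of a window $u$ is the matrix over $\mathbb F_2$

$$
w(u)_{p,p'}=u_pu_{p'}+u_{-p}u_{-p'} .
$$

Its diagonal shows whether $u_p\ne u_{-p}$, and in that case row $p$ is $u$ or its reversal. So if $u$ is not a palindrome, the only windows with fingerprint $w(u)$ are $u$ and its reversal.

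**Rounds.** For $\sigma\in\{X,Z\}$ and a function $f$ from fingerprints to $\mathbb Z_4$, define

$$
R^\sigma_{\alpha,m}[f]=\prod_{j\in\alpha}(i\sigma_j)^{f(w(u_j))} .
$$

The windows have size $m$ and act as controls in the computational basis. Each round is a symmetric matrix. When $f$ is omitted, it is uniformly random.

The *sites* of a tuple $x=(x^1,\dots,x^k)$ are the $kN$ sites of its strings. Its *signed counts* for $(\alpha,m)$ are the numbers $c_w(x)=\sum_j(-1)^{x_j}\bmod4$, where $j$ runs over the sites of species $\alpha$ with fingerprint $w$. The operator $(R^Z_{\alpha,m}[f])^{\otimes k}$ multiplies $|x\rangle$ by $\phi_f(x)=i^{\sum_wf(w)c_w(x)}$. Therefore

$$
\mathbb E_f\,\phi_f(x)\overline{\phi_f(y)}=\mathbf 1[\,x\text{ and }y\text{ have the same signed counts}\,].\tag{3}
$$

**Moments.** Write $|U\rangle\!\rangle=\sum_{y,x}U_{yx}|y\rangle|x\rangle$ and $\mathcal M_k(U)=\mathbb E\,(|U\rangle\!\rangle\langle\!\langle U|)^{\otimes k}$.

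**Lemma 1.** *If $\mathcal M_k(U)\succeq(1-\varepsilon)\mathcal M_k(V)$, then no $k$-query algorithm distinguishes the random unitaries $U$ and $V$ with advantage greater than $\varepsilon$.*

*Proof.* The purified output of the algorithm is a fixed linear function of $|U\rangle\!\rangle^{\otimes k}$. So the averaged outputs satisfy $\rho_U\succeq(1-\varepsilon)\rho_V$. Both have trace one, so their trace distance is at most $\varepsilon$. ∎

Let $\Gamma=S_k$ permute the strings of a tuple, and define the projector $\Pi_\Gamma=|\Gamma|^{-1}\sum_{\pi\in\Gamma}\pi\otimes\pi$. The operator $\mathcal M_k(\mathrm{Haar})$ is supported on its range. By Schur–Weyl duality and Schur orthogonality, each nonzero eigenvalue is $k!/\prod_{(a,b)}(D+b-a)$, where $(a,b)$ runs over a Young diagram with $k$ boxes. For $k<D$ this gives

$$
\mathcal M_k(\mathrm{Haar})\preceq\frac{k!}{(D-k)^k}\,\Pi_\Gamma,\qquad\text{hence}\qquad \frac{|\Gamma|}{D^k}\,\Pi_\Gamma\succeq(1-k^2/D)\,\mathcal M_k(\mathrm{Haar}).\tag{4}
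$$

## Appendix B: Random unitaries from nine rounds

Fix an even $\ell\ge2$, put $L=40\ell$, and assume $N\ge2L$. With independent random rounds, define

$$
C=\mathsf H_AK\mathsf H_B\,R^Z_{A,\ell}R^Z_{B,\ell},\qquad P=R^X_{A,L}R^X_{B,L},\qquad F=R^Z_{B,L},
$$

$$
U=(P'C')^{\top}F\,(PC),\tag{5}
$$

where $P'$ and $C'$ are independent copies of $P$ and $C$. Every factor is a symmetric matrix, so the transpose only reverses their order.

**Proposition 2.** *For every $k$, $\mathcal M_k(U)\succeq(1-\varepsilon)\mathcal M_k(\mathrm{Haar})$ with $\varepsilon=5(kN)^32^{-\ell/3}$.*

We may assume $\varepsilon<1$. A *block* is a set of consecutive sites of one species within $\{1,\dots,N\}$. A tuple is *$\alpha$-free* if no two disjoint blocks of $4\ell$ sites of species $\alpha$, in the same string or in different strings, carry equal or mutually reversed words. There are at most $(kN)^2/4$ such potential repeats for each species.

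### Step 1: Windows of a free tuple are distinct

**Lemma 2.** *In an $\alpha$-free tuple, a word read from $L-1$ consecutive $\alpha$-positions of an extended string determines that string's index and the starting position modulo $2N+2$. In particular, the size-$L$ windows at the sites of the other species are not palindromes and have distinct fingerprints.*

*Proof.* Take two occurrences of a word, and put $r=4\ell$. Each spans at most one mirror point. Cutting the word at these points discards at most two letters and leaves at most three pieces, one of length at least $(L-3)/3\ge3r$. So there are a block of $3r$ sites and a bit-preserving isometry $\tau$ onto another block.

If the blocks lie in different strings, we have a repeat. Suppose they lie in the same string.

- If $\tau$ is a reflection, at least $r$ sites of the block lie strictly on one side of its center. They are disjoint from their image, which gives a repeat.
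- If $\tau$ is a translation by $2d\ne0$, we may take $d>0$ by exchanging the occurrences. For $d\ge r$, the first $r$ sites and their image form a repeat. For $d<r$, the block has period $d$. Shifting its first $r$ letters by a multiple of $d$ in $[r,2r)$ gives a repeat.

So $\tau$ is the identity. Both occurrences then traverse the same sites in the same direction, and their positions agree modulo $2N+2$. The last claim follows because the reversal of $u_j$ is $u_{-j}$, and $j\not\equiv-j'$ for $1\le j,j'\le N$. ∎

### Step 2: Signed counts determine a free tuple

**Lemma 3.** *If $z$ is $A$-free, the tuples with the same signed counts for $(B,L)$ form the orbit $\Gamma z$. This orbit has $|\Gamma|$ elements.*

*Proof.* By Lemma 2, exactly $kN/2$ counts of $z$ are nonzero, and each is $\pm1$. A tuple $z'$ with the same counts has only $kN/2$ sites in $B$. So it has each of these fingerprints exactly once, with the same central bit as in $z$.

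Let $y$ be a string of $z'$. For each $j\in\{2,4,\dots,2N\}$ we then have $u_j(y)=u_{n(j)}(z^{\kappa(j)})$ for some index $\kappa(j)$ and some even $n(j)\not\equiv0\pmod{2N+2}$. Successive windows overlap in $L-1$ letters. By Lemma 2, $\kappa$ is constant and $n(j+2)\equiv n(j)+2$.

There are $N+1$ even residues, and the $n(j)$ are $N$ consecutive nonzero ones. Hence $n(j)\equiv j$. The windows now show that $y$ and $z^\kappa$ agree on $A$, and the central bits show that they agree on $B$. Since no fingerprint is used twice, $z'$ is a permutation of $z$. Conversely, permutations preserve the counts, and the strings of $z$ are distinct. ∎

### Step 3: The layer $C$ removes repeats from every input

Let $\Pi$ project onto the span of the $A$-free tuples.

**Lemma 4.** *$\mathbb E\,C^{\dagger\otimes k}\,\Pi\,C^{\otimes k}\succeq1-\delta_1$, where $\delta_1=2(kN)^32^{-\ell/3}$.*

*Proof.* The projector $1-\Pi$ is at most the sum of the projectors onto the potential repeats. It suffices to show that each of these, conjugated by $C^{\otimes k}$ and averaged, has norm at most $8kN2^{-\ell/3}$.

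*Reduction to signed counts.* Fix a potential repeat and delete $\ell$ sites from both ends of both blocks. This only enlarges its projector. We obtain blocks $I$ and $\tau I$ of $2\ell$ sites each, where $\tau$ is an isometry that may also change the string. The projector is

$$
\mathbb E_{v\in\mathbb F_2^I}\prod_{n\in I}(Z_nZ_{\tau n})^{v_n}.
$$

Let $\hat I=[j_0-2\ell,\,j_0+2\ell]$ consist of $I$ and its neighbors, so that $j_0\in B$, and extend $\tau$ to $\hat I$. Because of the deletion, $\hat I$ and $\tau\hat I$ are disjoint, and no size-$\ell$ window that spans a mirror point reads either of them.

Conjugation by $\mathsf H_AK\mathsf H_B$ turns $Z_n$ into $X_{n-1}X_nX_{n+1}$ for $n\in I\cup\tau I$. It therefore turns the product above into $X^{e(v)}$, where $e(v)$ is supported on $\hat I\cup\tau\hat I$ and $e_{\tau n}=e_n$. On $I$ we have $e_n=v_n$. On $\hat I\cap B$ we have $e_n=v_{n-1}+v_{n+1}$, with $v=0$ outside $I$. So $e$ is uniform on $I$, and it is uniform among even-weight words on $\hat I\cap B$.

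Now average over the two phase rounds of $C$. By (3), the result is a symmetric matrix with nonnegative entries. Its norm is at most its largest row sum, which is

$$
\max_x\ \Pr_v\big[\,x\text{ and }y=x+e(v)\text{ have the same signed counts for }(A,\ell)\text{ and }(B,\ell)\,\big].\tag{6}
$$

*A test window.* Fix $x$. Put $j=j_0$ if $x_{j_0}=x_{\tau j_0}$, and $j=j_0+1$ otherwise. Let $u^*=(y_{j+p})_p$ be the size-$\ell$ window of $y$ at $j$. It lies inside $\hat I$.

A *reading* is a window, forward or reversed, at a site of the same species as $j$. Each of $x$ and $y$ has $kN$ readings. Two readings of $y$ are *exceptional*: $u^*$ itself and $(y_{\tau(j+p)})_p$.

Equality of $u^*$ with any other reading of $x$ or $y$ is a system of $\ell$ affine equations. Its variables are the $e_n$, $n\in\hat I$, of one species. The equation at offset $p$ contains $e_{j+p}$, unless the other reading belongs to $y$ and is at site $j+p$ or $\tau(j+p)$ at that offset. Each of these two coincidences occurs for at most one $p$, because distinct isometries agree at no more than one point. Each variable occurs in at most three equations.

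A basis of the column space must meet all nonzero rows, so the rank is at least $(\ell-2)/3$. The even-weight condition costs at most a factor two in probability. Thus $u^*$ equals some nonexceptional reading with probability at most

$$
2kN\cdot2\cdot2^{-(\ell-2)/3}\le8kN2^{-\ell/3}.
$$

*The counts differ.* Outside this event, $u^*$ is not a palindrome. Its fingerprint $w^*$ is absent from $x$ at this species, and in $y$ it occurs at $j$ and possibly at $\tau j$. Note that $y_{j_0}+y_{\tau j_0}=x_{j_0}+x_{\tau j_0}$.

- If $j=j_0$, the central bits at $j$ and $\tau j$ agree. Hence $c_{w^*}(y)\in\{\pm1,\pm2\}$.
- If $j=j_0+1$, the two exceptional readings differ at $p=-1$. Hence $c_{w^*}(y)=\pm1$.

In both cases $c_{w^*}(y)\not\equiv0=c_{w^*}(x)\pmod 4$. So (6) is at most $8kN2^{-\ell/3}$. ∎

### Step 4: Comparison with the Haar moment

*Proof of Proposition 2.* Let $W=P'^\top FP$. Partition the tuples into classes $O$ by their signed counts for $(B,L)$. By (3),

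$$
\mathcal M_k(W)=\sum_O\mathbb E_{P,P'}|\Psi_O\rangle\langle\Psi_O|,\qquad |\Psi_O\rangle=\sum_{z\in O}(P'^\top)^{\otimes k}|z\rangle\otimes(P^\top)^{\otimes k}|z\rangle .
$$

Call $z$ *good* if it is both $A$-free and $B$-free. By a union bound, all but a fraction $\delta_0=(kN)^22^{-4\ell}$ of tuples are good. Discard the classes without a good tuple, and apply Lemma 3 to the others. Since $P^{\otimes k}$ and $P'^{\otimes k}$ commute with $\Gamma$,

$$
\mathcal M_k(W)\succeq|\Gamma|\sum_{z\ \rm good}\Pi_\Gamma(\rho_z\otimes\rho_z)\Pi_\Gamma,\qquad \rho_z=\sum_x\Pr[P\text{ sends }x\text{ to }z]\,|x\rangle\langle x| .
$$

Here we used that $P$ permutes basis states up to phases.

Let $x$ be $A$-free and $z$ good. To send $x$ to $z$, the first round of $P$ must give prescribed parities at the $kN/2$ fingerprints read from the $A$-bits of $x$. The second must do the same at those read from the $B$-bits of $z$. By Lemma 2, the fingerprints in each list are distinct. The probability is therefore exactly $D^{-k}$, and $\rho_z\succeq D^{-k}\Pi$. Hence

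$$
\mathcal M_k(W)\succeq(1-\delta_0)\frac{|\Gamma|}{D^k}\,\Pi_\Gamma(\Pi\otimes\Pi)\Pi_\Gamma .
$$

Finally, $|U\rangle\!\rangle=(C'^\top\otimes C^\top)|W\rangle\!\rangle$, and the $k$th tensor power of this operator commutes with $\Pi_\Gamma$. Apply the complex conjugate of Lemma 4 to each factor $\Pi$. This gives

$$
\mathcal M_k(U)\succeq(1-\delta_0)(1-\delta_1)^2\frac{|\Gamma|}{D^k}\,\Pi_\Gamma.\tag{7}
$$

The claim follows from (4), since $\delta_0+2\delta_1+k^2/D\le\varepsilon$. ∎

## Appendix C: Exact compilation into global pulses

**Proposition 3.** *Let $m\le N/2$ be even. Suppose each of the two bits of $f$ is a sum modulo two of $n$ functions of the fingerprint, each computed by a fan-in-two circuit of depth $d$. Then (1) implements $R^\sigma_{\alpha,m}[f]$ exactly, up to a global phase, with duration and number of segments $n\,2^{O(d)}\mathrm{poly}(m)$.*

### Step 1: Elementary layers

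Each operation below takes $O(1)$ segments and $O(1)$ time, up to a global phase. We call these operations *layers*.

- *Any single-qubit gate applied to all of one species.* The controls give $x$-rotations on either species separately. Conjugation by a global $z$-rotation gives $y$-rotations.
- *Any single-qubit gate on site $1$, or on site $N$.* We have $E=e^{i\pi\sum_jZ_jZ_{j+1}/2}\propto Z_1Z_N$. If $h$ applies $e^{i\theta X/2}$ to all of $A$, then $EhE^\dagger h^\dagger=e^{-i\theta X_1}$. Conjugation changes the axis. Site $N$ is treated using $B$.
- *The gate $K(\theta)$.* Its generator is $\frac14\sum_jZ_jZ_{j+1}-\frac12\sum_jZ_j+\frac14(Z_1+Z_N)$ plus a constant.

The set of layers is closed under inversion, and under the reflection of the chain that exchanges the species. So it suffices to treat $\alpha=B$.

Write $x=a+b$, with $a$ supported on $A$ and $b$ on $B$. A *field* is a map $\varphi:\mathbb F_2^A\to\mathbb F_2^B$. Its *cost* is the least number of layers that implement

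$$
\Lambda(\varphi)=\sum_a\chi(a)\,|a\rangle\langle a|\otimes Z^{\varphi(a)}
$$

for some phases $\chi(a)$. For $g\in SU(2)$, let $g^\varphi$ apply $g$ at exactly those $j\in B$ with $\varphi_j(a)=1$.

### Step 2: Boolean operations on fields

**Lemma 5.** *The gate $g^\varphi$ takes $2\,\mathrm{cost}(\varphi)+O(1)$ layers. Cost is subadditive under sums of fields, and the constant field $1$ has cost at most $1$. The sitewise product $\varphi\varphi'$ has cost at most $2\,\mathrm{cost}(\varphi)+4\,\mathrm{cost}(\varphi')+O(1)$.*

*Proof.* For $h=e^{i\theta X/2}$ we have $ZhZh^\dagger=e^{-i\theta X}$. Therefore

$$
\Lambda(\varphi)\,h^{\varphi'}\Lambda(\varphi)^\dagger(h^{\varphi'})^\dagger=(e^{-i\theta X})^{\varphi\varphi'},
$$

and the phases $\chi$ cancel. Taking $\varphi'=1$ and conjugating by a layer gives $g^\varphi$. Taking $\theta=\pi/2$ and conjugating by $\mathsf H_B$ gives the product. Sums come from composition, and $\Lambda(1)$ is a layer. ∎

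### Step 3: Symmetric shifts of fields

Define $(\nabla x)_j=x_{j-1}+x_{j+1}$ on $\mathbb F_2^N$. With the mirror extension of Appendix A, $(\nabla^2x)_j=x_{j-2}+x_{j+2}$.

**Lemma 6.** *For a polynomial $p$ over $\mathbb F_2$ of degree less than $m$, the field $p(\nabla^2)\varphi$ has cost $O(m\,\mathrm{cost}(\varphi)+m^2)$.*

*Proof.* The gate $J=\mathsf H_AK\mathsf H_A$ sends $a$ to $a+\nabla b$. Hamming weights satisfy $|a+\nabla b|=|a|+|\nabla b|-2\,a\cdot\nabla b$. So $\Delta=J\mathsf S_AJ\mathsf S_A^\dagger K$ multiplies $|x\rangle$ by $i^{|\nabla b|}$, and it acts on $B$ alone. Up to a phase, conjugation by $G=\Delta\mathsf H_B$ acts on the Pauli operators of $B$ by

$$
X^vZ^{v'}\longmapsto X^{v'}Z^{v+\nabla^2v'} .
$$

Let $p_0=0$, $p_1=1$ and $p_{n+1}=\nabla^2p_n+p_{n-1}$. Controlled on $a$, the gate $G^n\Lambda(\varphi)G^{-n}$ applies $X^{p_n\varphi}Z^{p_{n+1}\varphi}$ up to a phase. Multiplying it by its conjugate under $\mathsf S_B$ leaves $Z^{p_n\varphi}$. So $p_n\varphi$ has cost at most $2\,\mathrm{cost}(\varphi)+O(n)$. Since $p_n$ has degree $n-1$ in $\nabla^2$, the operator $p(\nabla^2)$ is a sum of some of $p_1,\dots,p_m$. ∎

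### Step 4: Reading the fingerprint

**Lemma 7.** *Each entry of the size-$m$ fingerprint is a field of cost $\mathrm{poly}(m)$.*

*Proof.* For integers $d,e$ with odd sum, define

$$
Q^{d,e}_j=x_{j+e-d}\,x_{j+e+d}+x_{j-e-d}\,x_{j-e+d}.
$$

The fingerprint entry $(p,p')$ is $Q^{d,e}$ with $d=|p-p'|/2$ and $e=|p+p'|/2$. The formula is symmetric about both mirror points and vanishes at $j=0$, so it agrees with the mirror extension of the field. Expanding gives

$$
\nabla^2Q^{d,e}=Q^{d,e+2}+Q^{d,e-2},\qquad Q^{d,-e}=Q^{d,e},\qquad Q^{d,0}=0,\tag{8}
$$

$$
Q^{d,e}+Q^{e,d}=Q^{0,d+e}\,Q^{0,d-e}.\tag{9}
$$

We first obtain $Q^{0,1}$ and $Q^{1,2}$ at cost $O(1)$. The layer $K$ implements $Q^{0,1}=\nabla a$. Put $\beta_j=x_{j-1}x_{j+1}$ for $j\in B$. At site $j$, the layer $K(\pi/2)$ applies $\mathsf S^{(\nabla a)_j}Z^{\beta_j}$. Lemma 5 removes the first factor up to a phase depending on $a$, so $\beta$ has cost $O(1)$. Moreover

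$$
Q^{1,2}_j=(\nabla^2\beta)_j+x_1\delta_{j,2}.
$$

For the boundary term, $KX_1KX_1=Z_2$, so Lemma 5 gives every rotation of site $2$. Conjugating $Ke^{i\pi X_1/4}K$ by a Hadamard gate on site $1$ gives $e^{i\pi Z_1Z_2/4}=e^{i\pi Z_2/4}(-iZ_2)^{x_1}$. So $x_1\delta_{j,2}$, and with it $Q^{1,2}$, has cost $O(1)$.

By (8), $Q^{d,e}$ is a polynomial in $\nabla^2$ of degree at most $e/2$ applied to $Q^{d,1}$ when $e$ is odd, and to $Q^{d,2}$ when $e$ is even. We now obtain, in order:

1. $Q^{0,e}$ for odd $e$ and $Q^{1,e}$ for even $e$, by Lemma 6;
2. $Q^{d,1}$ for even $d$, by (9) and Lemma 5;
3. $Q^{d,e}$ for even $d$ and odd $e$, by Lemma 6;
4. $Q^{d,e}$ for odd $d$ and even $e$, by (9) and Lemma 5.

Only indices of size $O(m)$ occur, and each of the four stages multiplies the cost by at most $\mathrm{poly}(m)$. ∎

*Proof of Proposition 3.* Write $f=f_0+2f_1$ with bits $f_0,f_1$. By Lemmas 5 and 7, these bits define fields of cost $n2^{O(d)}\mathrm{poly}(m)$. The round equals $(i\sigma)^{f_0}(-I)^{f_1}$, and both $i\sigma$ and $-I$ lie in $SU(2)$. ∎

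## Appendix D: Designs and pseudorandom unitaries

*Proof of Theorem 1(b).* Let $\ell$ be the least even integer with $\ell\ge9\log(kN/\varepsilon)+7$. The hypothesis gives $80\ell\le N$, and the error in Proposition 2 is at most $\varepsilon$.

For a round $R$, each entry of $R^{\otimes k}\otimes\bar R^{\otimes k}$ depends on at most $kN$ values of $f$. So $\mathcal M_k(U)$ is unchanged if each of the nine independent functions is only $kN$-wise independent.

Embed the fingerprints in $\mathbb F_{2^m}$, where $m=O(L^2)$ is twice a power of three. Let $f(w)$ be two coordinates of $\sum_{n<kN}c_nw^n$, with independent uniform coefficients $c_n$. This function is $kN$-wise independent. In these fields, multiplication and exponentiation by $m$-bit exponents have polynomial-size, constant-depth threshold circuits [21], and hence fan-in-two circuits of depth $O(\log m)$. Proposition 3 gives duration $kN\,\mathrm{poly}(\ell)$, and Lemma 1 bounds the advantage. ∎

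*Proof of Theorem 2(a).* Let $\ell$ be the least even integer with $\ell\ge24\log s$. Then $80\ell\le N$. A circuit of size $s$ makes at most $s$ queries. By Proposition 2 and Lemma 1, its advantage against (5) is at most $5s^{6}s^{-8}\le1/(2s)$.

The nine rounds use eighteen random Boolean functions, each on at most $m=L^2$ bits. Replace them by independently keyed functions from Assumption 1 with $\lambda=\lceil m^{2/\gamma}\rceil$, padding the inputs with zeros.

A reduction can read a whole truth table with $2^m$ classical queries. It can then simulate $U$ and the distinguisher with a circuit of size $\mathrm{poly}(s)2^{O(m)}\le2^{m^2}$. So the eighteen replacements change the acceptance probability by at most $18\cdot2^{-m^2}\le1/(2s)$.

By Proposition 3, the pulses have duration and segment count $\mathrm{poly}(\lambda)=\mathrm{polylog}\,s$. Appendix C constructs them explicitly from the circuits for the keyed functions. ∎

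*Proof of Theorem 3.* Use the ensemble (5) with three changes. Positions are taken modulo $N$, including in $K$. The fingerprint of a window is the window itself. A repeat means two disjoint blocks carrying equal words, without reversal. Let $\Gamma$ be generated by $S_k$ and the even translations of the individual strings, so that $|\Gamma|=k!\,(N/2)^k$.

*Moments.* In Lemma 2, only the cases of different strings and of a translation by $2d$ with $0<d\le N/4$ remain. The same argument determines positions modulo $N$. In Lemma 3, the relation $n(j+2)\equiv n(j)+2$ now says that $y$ is an even translate of $z^\kappa$. So the class of $z$ is again $\Gamma z$, and Lemma 2 shows that no nontrivial element of $\Gamma$ fixes $z$. The proof of Lemma 4 applies with $\tau$ a translation and with forward readings only. The $k$th tensor powers of all factors of $U$ commute with $\Gamma$. Hence (7) holds as written.

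*Haar measure.* The symmetric Haar unitary $V$ is a direct sum of independent Haar unitaries $V_\chi$ on the $N/2$ momentum sectors. A nontrivial translation has trace at most $2^{N/2}$, so each sector has dimension at least $D'=2D/N-2^{N/2}$.

Split $|V\rangle\!\rangle^{\otimes k}$ according to the numbers $k_\chi$ of factors in each sector. The components are orthogonal, and their cross terms average to zero. Each is an isometric image of

$$
\Big(k!\big/\textstyle\prod_\chi k_\chi!\Big)^{1/2}\bigotimes_\chi|V_\chi\rangle\!\rangle^{\otimes k_\chi}.
$$

Since $|V\rangle\!\rangle^{\otimes k}$ lies in the range of $\Pi_\Gamma$, the first bound in (4) gives $\mathcal M_k(V)\preceq k!\,(D'-k)^{-k}\,\Pi_\Gamma$. So the second bound in (4) holds for $V$, with $k^2N2^{-N/2}$ in place of $k^2/D$. Proposition 2 therefore holds for $V$ with the same $\varepsilon$.

*Compilation.* A SWAP layer on each of the two bond types moves the contents of $A$ two sites one way and those of $B$ two sites the other way. Conjugate the controlled-$Z$ layer on either bond type by powers of this operation. This implements the field $j\mapsto x_{j+p}$, for any odd $p$, in depth $O(|p|)$. Lemma 5 needs only single-qubit gates applied to a whole species, and these are uniform brickwork layers. So the cost bound of Proposition 3 holds for depth, and the proof of Theorem 2(a) applies. ∎

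## Appendix E: Lower bounds

**Lemma 8.** *In the setting of Theorem 1(a), fix $p\ge2$. The evolution over any interval of length $\eta\le1$ is within operator norm $O(N\eta^{p+1})$ of $\exp\sum_nc_nB_n$. Here the $B_n$ are the nested commutators of at most $p$ of the operators $-iH_\mu$, and the $c_n$ are real and $O(1)$. The constants depend only on $p$ and $q$.*

*Proof.* We use the Magnus series $\sum_m\Omega_m(t)$ [22]. Its term $\Omega_m$ is a real combination of nested commutators of $m$ generators, with coefficients $O(t^m)$ whose derivatives are $O(t^{m-1})$. It solves $\sum_{n\ge0}\mathrm{ad}_\Omega^n(\dot\Omega)/(n+1)!=-iH$ degree by degree. We do not need its convergence.

Let $\Omega=\sum_{m\le p}\Omega_m$. The unitary $e^{\Omega(t)}$ has generator

$$
\int_0^1e^{\theta\Omega}\,\dot\Omega\,e^{-\theta\Omega}\,d\theta=\sum_{n<p}\frac{\mathrm{ad}_\Omega^n(\dot\Omega)}{(n+1)!}+\mathcal R,\qquad\|\mathcal R\|\le\|\mathrm{ad}_\Omega^p(\dot\Omega)\| .
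$$

The remainder bound holds because unitary conjugation preserves norms. The terms of degree at most $p$ add up to $-iH(t)$. The other terms, and $\mathrm{ad}_\Omega^p(\dot\Omega)$, consist of $O(1)$ nested commutators of bounded order with coefficients $O(t^p)$. By locality, each such commutator has norm $O(N)$. So the generator differs from $-iH(t)$ by $O(Nt^p)$, and Duhamel's formula gives the claim. ∎

*Proof of Theorem 1(a).* We may assume $1\le T\le kN$, padding with zero pulses if needed. Choose $p\ge2$ with $2/p<\delta$, where we may take $\delta<1$. Split $[0,T]$ into $O(T/\eta)$ intervals of length at most $\eta=c(kN)^{-2/p}$. For a small constant $c$, the errors from Lemma 8 add up to $O(TN\eta^p)\le1/(8k)$.

Round every coefficient to a multiple of $(kN)^{-4}$. For large $N$ this adds an error of at most $1/(8k)$. So every output state is within Euclidean distance $1/(4k)$ of a fixed set of $\mathcal N$ states, where

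$$
\log\mathcal N=O\big(T(kN)^{2/p}\log(kN)\big).
$$

Project onto the span of the $k$th tensor powers of these states. The ensemble passes this test with probability at least $15/16$. A Haar state passes with probability at most $\mathcal N/\binom{D+k-1}{k}\le\mathcal N2^{-kN/2}$. Trace distance at most $\frac12$ forces $\log\mathcal N\ge kN/2-2$. This gives $T\ge(kN)^{1-\delta}$ for large $N$. ∎

*Proof of Proposition 1.* A sum of $M$ independent uniform variables on $[0,1]$ is at most $1$ with probability $1/M!$. So with probability at least $(M!)^{-2}$, both pulse areas $\int\Omega_A\,dt$ and $\int\Omega_B\,dt$ are at most $1$.

On this event, deleting the drive on a single atom $j$ changes the evolution by at most $1/2$ in operator norm. Without that drive, the atom stays in $|0\rangle$. Hence $\Pr[z_j=1]\le1/4$ for every $j$.

By subadditivity, the outcome distribution $p(z)$ has Shannon entropy $S\le Nh_2(1/4)<0.82N$, where $h_2$ is the binary entropy. Jensen's inequality gives $\sum_zp(z)^2\ge2^{-S}$. Multiply by the probability of the event and use $\mathcal Z_{\rm Haar}\le2^{1-N}$. ∎

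*Proof of Theorem 2(b).* This is the standard entanglement test; compare [9]. Start from $|0\rangle^{\otimes N}$ and expand the evolution in a Dyson series in the middle bond. This writes the output as an integral of unit product vectors across the cut, with total weight at most $e^T$. So its Schmidt coefficients satisfy $\sum_n\sigma_n\le e^T$.

Hölder's inequality gives $1=\sum\sigma_n^2\le(\sum\sigma_n)^{2/3}(\sum\sigma_n^4)^{1/3}$. The purity of half of the chain is therefore at least $e^{-2T}$. Its Haar average is at most $2^{1-N/2}$. A swap test on that half of two copies has the stated advantage. ∎
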